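\documentclass[12pt]{article}
\usepackage[onehalfspacing]{setspace}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\neff}{n_{\mathsf{eff}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{applemma}{Lemma}
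\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The Cost of Pooling Cohorts in Post-Matching\\ Two-Way Fixed Effects Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In staggered designs, matching treated units to never-treated units and then running one two-way fixed effects (2WFE) regression is generally inconsistent. We determine how much a better first step can achieve. We assume a constant treatment effect, $q$ continuous covariates with cohort densities bounded above and below, and conditional trends of H\"older smoothness $\beta$. We allow all unit weights, of either sign, that are built from covariates and adoption dates and give nonnegative shares to the cohorts. If at least $k\ge2$ shares stay bounded away from zero, the smallest worst-case root mean squared error, conditional on covariates and adoption dates, has exact order $n^{-\gamma_k}$, where
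\[
\gamma_k=\min\left\{\frac12,\ \frac{\beta(k-1)+\min\{\beta,1\}}{q(k-1)+2\min\{\beta,1\}}\right\}.
\]
The minimax exponent over all estimators is $\gamma_2$, and separate two-cohort regressions attain it. Hence each additional pooled cohort costs a power of $n$ when $q>2\beta$, while pooling has no cost in rate when $q\le2\beta$. For $\beta\le1$, the rate $n^{-\gamma_k}$ is also exact for the unconditional error, in the worst case over continuous covariate densities.
\end{abstract}

\newpage

\section{Introduction}

When parallel trends is credible only after conditioning on covariates, applied researchers often match units first and then fit a weighted two-way fixed effects (2WFE) regression. \citet{LVB} show that this practice can fail under staggered adoption even if the treatment effect is constant. The regression compares treated cohorts with one another, and the usual first step does not make them comparable. They call the result a pooling bias, and they recommend a separate regression for each treated cohort against the never-treated.

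Their diagnosis suggests a second remedy, which is to keep the single regression and improve the weights. One could match all cohorts to each other, impose a caliper, or choose balancing weights by optimization. Under a constant effect this seems attractive, since every comparison between cohorts is informative about the same parameter.

In this paper, we find the limit of this remedy. We work with a constant effect, a fixed number of periods, $q$ continuous covariates with densities bounded above and below, and conditional trends of H\"older smoothness $\beta$. The weights may be any function of the sample's covariates and adoption dates. They may be negative, provided that no cohort has a negative total. We say that they pool $k$ cohorts if at least $k$ cohorts each receive a fixed positive share of the total weight. Our main criterion is the worst-case root mean squared error given covariates and adoption dates.

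We show that the best regression pooling $k$ cohorts has error of exact order $n^{-\gamma_k}$, with $\gamma_k$ as in the abstract. The result covers all $\beta$, $q$ and $k$, and involves no logarithmic factors. For Lipschitz trends, the case studied by \citet{LVB}, and $q\ge2$, the rate is
\[
n^{-k/(q(k-1)+2)}.
\]
With five covariates this is $n^{-2/7}$ for two cohorts and $n^{-1/4}$ for three, and it approaches $n^{-1/5}$ as cohorts are added. We also show that $n^{-\gamma_2}$ is the minimax rate over all estimators, and that an average of suitably matched two-cohort regressions attains it. Better matching can therefore remove the pooling bias. But when $q>2\beta$, every regression that pools three or more cohorts is polynomially slower than an estimator that keeps them apart.

The loss arises because a unit carries the same weight in every comparison that the regression makes. All pooled cohorts must then be balanced to a single covariate distribution. Separate regressions need only close pairs of units, whereas the pooled regression needs close $k$-tuples, which are much rarer. For Lipschitz trends this is nearly a proof. For smoother trends it is not, because larger groups of units can be weighted to cancel polynomial trends without containing a close $k$-tuple. Our main technical result shows that, when $q\ge2\beta$, such groups do not improve the order of the bias.

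Our paper adds to the literature on 2WFE regressions in staggered designs, in which the usual case against pooling rests on heterogeneous effects \citep{dCDH,GB,CS}. The loss we find occurs with a constant effect. \citet{CC} examine the covariate balance implied by 2WFE regressions. \citet{AILL} construct unit weights from an assignment model that make the pooled regression consistent. We give a lower bound for all weights in the class above at once.

A second strand studies optimal weighting. Our criterion is the one used by \citet{Donoho}, \citet{Kallus} and \citet{AK}; the last two papers choose weights for average effects with two treatment arms. \citet{KLN} compute the frontier between balance and sample size in a given data set, and \citet{LG} review matching with several arms. Theorem \ref{thm:frontier} gives the exact order of such a frontier for any number of arms.

The closest rate results concern random designs with rough densities. Estimators based on unusually close pairs appear in \citet{RLTV}. Two-scale estimators, which combine close pairs with information from a wider neighborhood, are used by \citet{DMRW} for variances and by \citet{HL} for conditional treatment effects. \citet{AL} and \citet{HL} prove lower bounds for these two problems. Our upper bound adapts the two-scale idea to $k$ cohorts and nonnegative weights. The exponent $\gamma_2$ is the formal limit of the exponent of \citet{HL} when the propensity score has no smoothness and the effect has unlimited smoothness, so we do not regard it as new. Our contribution is the exact rate for $k\ge3$ and the resulting gap between pooled and separate regressions.

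Section \ref{sec:setup} introduces the model and the estimators. Section \ref{sec:frontier} relates bias to effective sample size, and Section \ref{sec:rates} derives the rates. Section \ref{sec:uncond} treats unconditional risk, and Section \ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Setup}\label{sec:setup}

We observe units $i=1,\ldots,n$ in periods $t=1,\ldots,T$. Unit $i$ adopts the treatment at date $t_i^*\in\mathcal S\subseteq\{2,\ldots,T,\infty\}$, and $D_{it}=\1(t\ge t_i^*)$. There are $G=|\mathcal S|\ge2$ cohorts, including the never-treated cohort $\infty$. Each unit has time-invariant covariates $X_i\in[0,1]^q$ and outcomes $Y_i=(Y_{i1},\ldots,Y_{iT})'$.

For $\beta>0$, put $p=\lceil\beta\rceil-1$ and $\underline\beta=\min\{\beta,1\}$. The class $\cH(\beta,L)$ consists of the functions on $\R^q$ whose partial derivatives of orders $0,\ldots,p$ are bounded by $L$, and whose derivatives of order $p$ are H\"older continuous with exponent $\beta-p$ and constant $L$.

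\begin{assumption}[Sampling and overlap]\label{a:design}
Units are independent and identically distributed. For a constant $A>1$, the joint density $\rho_s(x)$ of $(t_i^*,X_i)$ satisfies $1/(AG)\le\rho_s(x)\le A/G$ on $\mathcal S\times[0,1]^q$.
\end{assumption}

\begin{assumption}[Conditional parallel trends and constant effect]\label{a:outcome}
For all $t$,
\[
Y_{it}=\alpha_i+\lambda_t+g_t(X_i)+\tau D_{it}+u_{it},
\]
where $g_t\in\cH(\beta,L)$, $\E[u_{it}|t_i^*,X_i]=0$ and $\V[u_{it}|t_i^*,X_i]\le\sigma^2$, for constants $L,\sigma>0$.
\end{assumption}

Write $g=(g_1,\ldots,g_T)'$, and call $\cD=(t_i^*,X_i)_{i=1}^n$ the design. A weight vector is a function $w\in\R^n$ of $\cD$ with $\sum_iw_i=1$ whose cohort shares $\pi_s=\sum_iw_i\1(t_i^*=s)$ are nonnegative. Let $d_s\in\R^T$ be the treatment path $(\1(t\ge s))_{t=1}^T$ minus its time average, and let $\bar d=\sum_s\pi_sd_s$. The weighted 2WFE estimator is
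\begin{equation}\label{eq:2wfe}
\hat\tau(w)=\frac1Q\sum_iw_i(d_{t_i^*}-\bar d)'Y_i,\qquad Q=\sum_s\pi_s\norm{d_s-\bar d}^2,
\end{equation}
with $\hat\tau(w)=0$ if $Q=0$. This is the general estimator of \citet{LVB} with all periods included.

Fix $2\le k\le G$ and $0<\kappa\le1/k$. The weight vectors that \emph{pool $k$ cohorts} are
\[
\cW_k=\{w:\ \pi_s\ge\kappa\text{ for at least $k$ cohorts }s\}.
\]
The effective sample size is $\neff(w)=1/\sum_iw_i^2$, which is at most $n$. For $w\in\cW_k$ and for any estimator $\tilde\tau$, define
\[
\Bias(w)=\sup\big|\E[\hat\tau(w)|\cD]-\tau\big|,\qquad
\Risk(\tilde\tau)=\sup\E[(\tilde\tau-\tau)^2|\cD]^{1/2}.
\]
Both suprema are over the outcome distributions allowed by Assumption \ref{a:outcome}, with $\cD$ held fixed. Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $(T,G,k,\kappa,q,\beta,L,\sigma,A)$.

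To describe the bias, let $\delta_x$ be the point mass at $x$. For $\pi_s>0$, the weighted covariate distributions of cohort $s$ and of the full sample are the signed measures
\[
\nu_s=\frac1{\pi_s}\sum_{i:t_i^*=s}w_i\delta_{X_i},\qquad \bar\nu=\sum_iw_i\delta_{X_i}.
\]
We measure imbalance by $\norm{\nu}_*=\sup\{|\int f\,d\nu|:f\in\cH(\beta,1)\}$. With $e_1,\ldots,e_T$ the standard basis of $\R^T$, let $v_s=e_s-e_{s-1}$ for $s<\infty$, and let $v_\infty=e_1-e_T$.

\begin{lemma}\label{lem:basic}
Let Assumptions \ref{a:design} and \ref{a:outcome} hold and let $w\in\cW_k$.
\begin{enumerate}
\item[(i)] We have $\kappa^2/2\le Q\le T$. If $\pi_s\ge\kappa$ and $g=fv_s$ for a scalar function $f$, then
\[
\E[\hat\tau(w)|\cD]-\tau=\frac{\pi_s}{Q}\int f\,d(\nu_s-\bar\nu).
\]
Consequently, $\Bias(w)\ge c\norm{\nu_s-\bar\nu}_*$ for every such $s$.
\item[(ii)] The conditional variance of $\hat\tau(w)$ is at most $C/\neff(w)$. With independent $\mathcal N(0,\sigma^2)$ errors, it is at least $c/\neff(w)$.
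\end{enumerate}
\end{lemma}

By part (i), imbalances in different cohorts cannot offset each other in the worst case. Each cohort has its own adoption date, so some trend isolates it. In particular, suppose that two pooled treated cohorts have different covariate distributions and keep equal weights within each cohort. Then no reweighting of the never-treated makes $\Bias(w)$ vanish.

\section{Bias and Effective Sample Size}\label{sec:frontier}

A researcher can lower the bias by concentrating the weight on well-matched units. The terms of this trade are described by
\begin{equation}\label{eq:b}
b_k(m)=n^{-\beta/q}\left(\frac mn\right)^{\underline\beta/(q(k-1))}.
\end{equation}

\begin{theorem}\label{thm:frontier}
Let Assumptions \ref{a:design} and \ref{a:outcome} hold and let $1\le m\le n$.
\begin{enumerate}
\item[(i)] Suppose that $q\ge2\beta$. For every $\theta>0$ there is $c_\theta>0$, independent of $n$ and $m$, such that with probability at least $1-\theta$,
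\[
\Bias(w)\ge c_\theta\,b_k(m)\quad\text{for all }w\in\cW_k\text{ with }\neff(w)\ge m.
\]
\item[(ii)] For any $q$ and $\beta$, let $\cK$ be a set of $k$ cohorts. With probability at least $1-C/m$, there are nonnegative weights with $\pi_s=1/k$ for all $s\in\cK$, $\neff(w)\ge cm$ and $\Bias(w)\le Cb_k(m)$.
\end{enumerate}
\end{theorem}

When $m$ is of order $n$, the bound is $n^{-\beta/q}$ for every $k$. For $\beta=1$ this is the familiar order of the nearest-neighbor matching bias \citep{AI}. The number of cohorts determines how much can be gained by discarding units. For $\beta\ge1$, halving $b_k(m)$ requires dividing $m$ by $2^{q(k-1)}$.

The weights in part (ii) refine coarsened exact matching \citep{IKP}. We divide the covariate space into about $n$ cells, and each cell into smaller subcells. We keep a $k$-tuple only if its members, one from each cohort, share a subcell. Small positive weights on other units in the cell then correct for the remaining differences within the tuple. Parts (i) and (ii) together show that negative weights give no improvement in order when $q\ge2\beta$.

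To prove part (i), we divide the sample into well-separated clusters of bounded size. Lemma \ref{lem:volume} shows that a rescaled cluster can be balanced to accuracy $\epsilon$ only on a set of configurations of volume $O(\epsilon^{q(k-1)})$. This is also the order of the volume on which the cluster contains a $k$-tuple of diameter $\epsilon$. On the clusters that cannot be balanced, we construct smooth trends that imitate a treatment effect. The others contain too few units to carry the weight.

\section{Rates of Convergence}\label{sec:rates}

Equating $b_k(m)$ with the standard deviation $m^{-1/2}$, subject to $m\le n$, gives the exponent
\begin{equation}\label{eq:gamma}
\gamma_k=\min\left\{\frac12,\ \frac{\beta(k-1)+\underline\beta}{q(k-1)+2\underline\beta}\right\}.
\end{equation}
We write $V_n\asymp_\P a_n$ if both $V_n/a_n$ and $a_n/V_n$ are $O_\P(1)$.

\begin{theorem}\label{thm:rate}
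Under Assumptions \ref{a:design} and \ref{a:outcome}, for every $\beta>0$, $q\ge1$ and $2\le k\le G$,
\[
\inf_{w\in\cW_k}\Risk(\hat\tau(w))\asymp_\P n^{-\gamma_k}.
\]
The rate is attained by nonnegative weights.
\end{theorem}

The theorem holds for each density allowed by Assumption \ref{a:design}, including the uniform one. The next result gives the benchmark against which it should be read.

\begin{proposition}\label{prop:all}
Under Assumptions \ref{a:design} and \ref{a:outcome}, $\inf_{\tilde\tau}\Risk(\tilde\tau)\asymp_\P n^{-\gamma_2}$, where the infimum is over all estimators. This rate is attained by the simple average of the $G-1$ estimators \eqref{eq:2wfe} that use the weights of Theorem \ref{thm:frontier}(ii) with $\cK=\{s,\infty\}$, $s<\infty$, and $m=n^{2\gamma_2}$.
\end{proposition}

If $q\le2\beta$, all the exponents equal $1/2$. If $q>2\beta$, they decrease strictly in $k$ toward $\beta/q$, and the best regression pooling $k\ge3$ cohorts loses a factor of order $n^{\gamma_2-\gamma_k}$. The estimator in Proposition \ref{prop:all} also uses every cohort, so the loss is due to sharing one set of unit weights. Table \ref{tab:rates} gives some values.

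\begin{table}[htbp]
\caption{The Exponent $\gamma_k$}\label{tab:rates}
\begin{center}
\begin{tabular}{ccccccc}
\hline\hline
$\beta$&$q$&$k=2$&$k=3$&$k=5$&$k=10$&$\beta/q$\\
\hline
1&3&0.400&0.375&0.357&0.345&0.333\\
1&5&0.286&0.250&0.227&0.213&0.200\\
1&10&0.167&0.136&0.119&0.109&0.100\\
2&10&0.250&0.227&0.214&0.207&0.200\\
\hline
\end{tabular}
\end{center}
{\footnotesize\textbf{Notes}: values of \eqref{eq:gamma}. The column $k=2$ is also the minimax exponent over all estimators.}
\end{table}

\begin{remark}[Heterogeneous effects]
The lower bounds carry over to any larger model and any target that equals $\tau$ when the effect is constant. The upper bounds use the constant effect, because discarding units would otherwise change the estimand.
\end{remark}

\section{Extension to Unconditional Risk}\label{sec:uncond}

In the definition of $\Risk$, the least favorable trend may depend on the realized design. For $\beta\le1$, the same rate applies when the whole distribution is fixed before the sample is drawn. Let $\mathcal P$ be the set of distributions that satisfy Assumptions \ref{a:design} and \ref{a:outcome}, have continuous densities $\rho_s$, and have $|\tau|\le L$. A \emph{$k$-pooling rule} is a measurable map from designs to weight vectors such that $\P[w\in\cW_k]\ge1/2$ under every distribution in $\mathcal P$.

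\begin{theorem}\label{thm:uncond}
Let $0<\beta\le1$. For all sufficiently large $n$,
\[
cn^{-\gamma_k}\le\inf_w\sup_{\P\in\mathcal P}\E[(\hat\tau(w)-\tau)^2]^{1/2}\le Cn^{-\gamma_k},
\]
where the infimum is over $k$-pooling rules.
\end{theorem}

For $\beta=1$, the smoothness conditions are those of \citet{LVB}: Lipschitz conditional means and continuous densities. The proof uses densities that fluctuate on the scale of the subcells, as other lower bounds for rough designs do \citep{AL,HL}. Some ignorance of the densities is necessary here. If they were known, the weights $w_i\propto1/\rho_{t_i^*}(X_i)$ would be root-$n$ consistent for each fixed trend.

\section{Conclusion}\label{sec:conclusion}

Under a constant effect and full overlap, better weights can repair the pooling bias of post-matching 2WFE regressions. In worst-case conditional risk, the repaired regression has rate $n^{-\gamma_k}$ at best. When the number of continuous covariates exceeds twice the smoothness of the trends, this rate worsens with each pooled cohort, while separate comparisons can remain minimax. This gives a reason to avoid pooling that survives an optimal choice of matching. We have proved the unconditional counterpart only for $\beta\le1$, and do not know whether it has the same exponent for smoother trends.

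\begin{thebibliography}{99}

\bibitem[Abadie and Imbens(2006)]{AI}
Abadie, A. and G. W. Imbens (2006): ``Large Sample Properties of Matching Estimators for Average Treatment Effects,'' \emph{Econometrica}, 74, 235--267.

\bibitem[Arkhangelsky et al.(2021)]{AILL}
Arkhangelsky, D., G. W. Imbens, L. Lei, and X. Luo (2021): ``Design-Robust Two-Way-Fixed-Effects Regression for Panel Data,'' arXiv:2107.13737.

\bibitem[Armstrong and Koles\'ar(2021)]{AK}
Armstrong, T. B. and M. Koles\'ar (2021): ``Finite-Sample Optimal Estimation and Inference on Average Treatment Effects Under Unconfoundedness,'' \emph{Econometrica}, 89, 1141--1177.

\bibitem[Aronow and Lopatto(2026)]{AL}
Aronow, P. M. and P. Lopatto (2026): ``Nearly-Minimax Variance Estimation under Rough Random Design,'' arXiv:2607.13170.

\bibitem[Boucheron et al.(2013)]{BLM}
Boucheron, S., G. Lugosi, and P. Massart (2013): \emph{Concentration Inequalities}, Oxford University Press.

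\bibitem[Caetano and Callaway(2024)]{CC}
Caetano, C. and B. Callaway (2024): ``Difference-in-Differences when Parallel Trends Holds Conditional on Covariates,'' arXiv:2406.15288.

\bibitem[Callaway and Sant'Anna(2021)]{CS}
Callaway, B. and P. H. C. Sant'Anna (2021): ``Difference-in-Differences with Multiple Time Periods,'' \emph{Journal of Econometrics}, 225, 200--230.

\bibitem[de Chaisemartin and D'Haultf{\oe}uille(2020)]{dCDH}
de Chaisemartin, C. and X. D'Haultf{\oe}uille (2020): ``Two-Way Fixed Effects Estimators with Heterogeneous Treatment Effects,'' \emph{American Economic Review}, 110, 2964--2996.

\bibitem[Dobriban et al.(2026)]{DMRW}
Dobriban, E., R. Mukherjee, J. M. Robins, and Z. Wang (2026): ``Improved Variance Estimation in Homoskedastic Nonparametric Random-Design Regression via a Two-Scale Approach,'' arXiv:2609.08783.

\bibitem[Donoho(1994)]{Donoho}
Donoho, D. L. (1994): ``Statistical Estimation and Optimal Recovery,'' \emph{Annals of Statistics}, 22, 238--270.

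\bibitem[Goodman-Bacon(2021)]{GB}
Goodman-Bacon, A. (2021): ``Difference-in-Differences with Variation in Treatment Timing,'' \emph{Journal of Econometrics}, 225, 254--277.

\bibitem[Hou and Li(2026)]{HL}
Hou, Y. and Z. Li (2026): ``Minimax Rates for Pointwise CATE Estimation: The Role of Design Smoothness,'' arXiv:2610.18623.

\bibitem[Iacus et al.(2012)]{IKP}
Iacus, S. M., G. King, and G. Porro (2012): ``Causal Inference without Balance Checking: Coarsened Exact Matching,'' \emph{Political Analysis}, 20, 1--24.

\bibitem[Kallus(2020)]{Kallus}
Kallus, N. (2020): ``Generalized Optimal Matching Methods for Causal Inference,'' \emph{Journal of Machine Learning Research}, 21(62), 1--54.

\bibitem[King et al.(2017)]{KLN}
King, G., C. Lucas, and R. A. Nielsen (2017): ``The Balance-Sample Size Frontier in Matching Methods for Causal Inference,'' \emph{American Journal of Political Science}, 61, 473--489.

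\bibitem[Liu and Vazquez-Bare(2026)]{LVB}
Liu, Y. and G. Vazquez-Bare (2026): ``Post-Matching Two-Way Fixed Effects Estimation,'' arXiv:2602.13453.

\bibitem[Lopez and Gutman(2017)]{LG}
Lopez, M. J. and R. Gutman (2017): ``Estimation of Causal Effects with Multiple Treatments: A Review and New Ideas,'' \emph{Statistical Science}, 32, 432--454.

\bibitem[Robins et al.(2008)]{RLTV}
Robins, J., L. Li, E. Tchetgen Tchetgen, and A. van der Vaart (2008): ``Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals,'' in \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, IMS, 335--421.

\end{thebibliography}

\newpage
\appendix
\renewcommand{\theapplemma}{A\arabic{applemma}}

\section{Auxiliary Results}

We first record some elementary facts. The norm $\norm{\cdot}_*$ is translation invariant and is at most the total variation norm. It bounds the absolute total mass. For measures supported in a fixed ball, it also bounds the first and second moments up to a constant, as one sees by multiplying a polynomial by a smooth cutoff.

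Fix a smooth function $\psi$ with $\psi(0)=1$, supported in the open ball of radius $1/2$ around the origin. For a finite set $F$ and $0<R\le1$, put
\[
\psi_{F,R}(x)=1-\prod_{z\in F}\{1-\psi((x-z)/R)\}.
\]
This function equals one on $F$ and is supported within distance $R/2$ of $F$. If $|F|$ is bounded, the product rule gives
\begin{equation}\label{eq:cutoff}
f\in\cH(\beta,1)\quad\Longrightarrow\quad\psi_{F,R}(\cdot)f(\cdot/R)\in\cH(\beta,CR^{-\beta}).
\end{equation}
A sum of functions in $\cH(\beta,C)$ with disjoint supports belongs to $\cH(\beta,2C)$.

For a matrix $\bA$ with $r$ columns, let $\vol\bA=\det(\bA'\bA)^{1/2}$. For $\bj\in\mathbb Z^r$, let $\Pi(\bj)=\prod_l\max\{1,|j_l|\}$. Both equal one if $r=0$. Note that $\sum_{\bj}\Pi(\bj)^{-5/4}<\infty$.

\begin{applemma}\label{lem:matrix}
Fix $r$, the row dimensions, and a constant $C_0$, on which $C$ may depend.
\begin{enumerate}
\item[(i)] If $\bA$, $\bB$ and $\bA\diag(\bj)\bB'$ have operator norms at most $C_0$, then
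\[
\min\{\vol\bA,\vol\bB\}\le C\,\Pi(\bj)^{-1/2}.
\]
\item[(ii)] If $d\ge r+2$, the $d\times r$ matrices with norm at most $C_0$ and $\vol\bA\le u$ have Lebesgue measure at most $Cu^{5/2}$.
\end{enumerate}
\end{applemma}

In the next two lemmas, $\beta>1$, $a=\lfloor\beta\rfloor$ and $q\ge2a$. The set $\mathbb B$ is a ball in $\R^q$, and constants may depend on its radius and on the number of points. A \emph{unit measure} is a finitely supported signed measure of total mass one.

\begin{applemma}\label{lem:target}
Let $\mu$ be a unit measure with at most $a$ atoms, all in $\mathbb B$, and let $\epsilon>0$. The set of $Z\in\mathbb B^N$ whose points carry a unit measure $\nu$ with $\norm{\nu-\mu}_*\le\epsilon$ has Lebesgue measure at most $C\epsilon^q$. The constant does not depend on $\mu$ or $\epsilon$.
\end{applemma}

A configuration $(Z_1,\ldots,Z_k)$ of $k$ nonempty lists of points is \emph{$\epsilon$-balanceable} if there are unit measures $\nu_s$ on $Z_s$ with $\norm{\nu_s-\nu_{s'}}_*\le\epsilon$ for all $s,s'$.

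\begin{applemma}\label{lem:volume}
Fix $k$ positive list sizes with total $N\le(a+1)(k-1)$. For every $\epsilon>0$, the $\epsilon$-balanceable configurations in $\mathbb B^N$ have Lebesgue measure at most $C\epsilon^{q(k-1)}$.
\end{applemma}

The last lemma allows any $\beta>0$.

\begin{applemma}\label{lem:separate}
Let Assumption \ref{a:design} hold, $q\ge2\beta$ and $0<m\le n$. Fix $k$ disjoint groups of cohorts, indexed by $s$. Almost surely there are a set of units $\cE$ and functions $f_s\in\cH(\beta,C/b_k(m))$, depending on $\cD$, such that $\sum_sf_s\equiv0$ and
\[
f_s(X_i)=\1(i\notin\cE)\quad\text{for every unit $i$ in group $s$.}
\]
Moreover, $\E|\cE|\le Cm$.
\end{applemma}

\section{Proofs of Main Results}

\subsection*{Proof of Lemma \ref{lem:basic}}

The entries of $d_s-\bar d$ sum to zero, and $\sum_iw_i(d_{t_i^*}-\bar d)=0$. Hence the unit and period effects cancel in \eqref{eq:2wfe}, and whenever $Q>0$,
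\begin{equation}\label{eq:error}
\hat\tau(w)-\tau=\frac1Q\sum_iw_i(d_{t_i^*}-\bar d)'\{g(X_i)+u_i\},\qquad u_i=(u_{i1},\ldots,u_{iT})'.
\end{equation}
For $s<\infty$ we have $v_s'd_{s'}=\1(s'=s)$, while $v_\infty'd_{s'}=\1(s'=\infty)-1$. In both cases,
\begin{equation}\label{eq:dual}
v_s'(d_{s'}-\bar d)=\1(s'=s)-\pi_s.
\end{equation}
At least two shares are $\kappa$ or more, so $1-\pi_s\ge\kappa$ for every $s$. Since $\norm{v_s}^2=2$, taking $s'=s$ gives $\norm{d_s-\bar d}^2\ge\kappa^2/2$. Also $\norm{d_s-\bar d}^2\le\max_{s'}\norm{d_s-d_{s'}}^2\le T$. The bounds on $Q$ follow. Substituting \eqref{eq:dual} in \eqref{eq:error} gives the bias formula. The entries of $v_s$ are $0$ or $\pm1$, so $g=fv_s$ is allowed for every $f\in\cH(\beta,L)$. This proves (i).

Part (ii) follows from \eqref{eq:error}, the bounds on $Q$ and $\norm{d_s-\bar d}$, and the conditional independence of the vectors $u_i$. $\square$

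\subsection*{Proof of Theorem \ref{thm:frontier}}

\emph{Part (i).} For every set $\cK$ of $k$ cohorts, apply Lemma \ref{lem:separate} with each cohort of $\cK$ as a group and with $c_0m$ in place of $m$. Take $c_0\le1$ small, depending on $\theta$. By Markov's inequality, with probability at least $1-\theta$ all the resulting sets satisfy $|\cE|\le\kappa^2m$.

On this event, let $w\in\cW_k$ have $\neff(w)\ge m$, and choose $\cK$ with $\pi_s\ge\kappa$ for all $s\in\cK$. By $\sum_sf_s\equiv0$ and the Cauchy--Schwarz inequality,
\[
\sum_{s\in\cK}\int f_s\,d(\nu_s-\bar\nu)=\sum_{s\in\cK}\int f_s\,d\nu_s
\ge k-\frac1\kappa\sum_{i\in\cE}|w_i|\ge k-\frac1\kappa\sqrt{\frac{|\cE|}{m}}\ge1.
\]
Thus $\norm{\nu_s-\bar\nu}_*\ge cb_k(c_0m)$ for some $s\in\cK$, and Lemma \ref{lem:basic}(i) gives the result.

\medskip
\emph{Part (ii), Step 1: local weights.} Choose points $z_1,\ldots,z_J\in(0,1)^q$ at which interpolation by polynomials of degree at most $p$ is uniquely solvable. By continuity, there are disjoint small cubes $\mathcal B_j\subset(0,1)^q$ around the $z_j$, and a constant $C_0$, with the following property. For any $y_j\in\mathcal B_j$, interpolation at $y_1,\ldots,y_J$ is uniquely solvable, and its Lagrange polynomials $\Phi_j$ are $C_0$-Lipschitz on $[0,1]^q$ and satisfy $1/2\le\sum_l\Phi_j(z_l)\le2$.

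Let $\eta\le1$ and $\zeta=2C_0\sqrt q\,\eta$. For $x,x_0\in[0,1]^q$ with $\norm{x-x_0}\le\sqrt q\,\eta$, put
\[
\omega_j=\Phi_j(x_0)-\Phi_j(x)+\zeta\sum_l\Phi_j(z_l)\in[0,3\zeta].
\]
By the interpolation formula, the measures
\begin{equation}\label{eq:local}
\delta_x+\sum_j\omega_j\delta_{y_j}\qquad\text{and}\qquad\delta_{x_0}+\zeta\sum_l\delta_{z_l}
\end{equation}
agree on polynomials of degree at most $p$. In particular, both have mass $1+J\zeta$.

Now map $[0,1]^q$ onto a cube of side $\ell\le1$, and let $f\in\cH(\beta,L)$. In the unit-cube coordinates, $f$ is a Taylor polynomial of degree $p$ plus a remainder. The supremum and the $\underline\beta$-H\"older constant of the remainder are at most $C\ell^\beta$. The integrals of $f$ under the two measures therefore differ by at most
\begin{equation}\label{eq:localbias}
C\ell^\beta(\eta^{\underline\beta}+\zeta)\le C\ell^\beta\eta^{\underline\beta}.
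\end{equation}

\emph{Step 2: the weight vector.} Take $\ell=1/\lceil n^{1/q}\rceil$ and $\eta=1/\lceil(n/m)^{1/(q(k-1))}\rceil$. Partition $[0,1]^q$ into cells of side $\ell$, and each cell into subcells of side $\eta\ell$. Split the sample into two halves. A subcell is \emph{complete} if it contains a first-half unit from every cohort in $\cK$. A cell is \emph{usable} if it has a complete subcell and each of its copies of $\mathcal B_1,\ldots,\mathcal B_J$ contains a second-half unit from every cohort in $\cK$. Let $U$ be the number of usable cells, and suppose that $U\ge1$.

In each usable cell, let $x_0$ be the center of one complete subcell. For each $s\in\cK$, select a first-half unit of cohort $s$ in that subcell as $x$, and second-half units of cohort $s$ as the $y_j$. Give them the weights on the left of \eqref{eq:local}, divided by $kU(1+J\zeta)$. All other weights are zero.

These weights are nonnegative, with $\pi_s=1/k$ on $\cK$. Each usable cell has total weight $1/U$, so $\neff(w)\ge U$. The measure on the right of \eqref{eq:local} is common to all cohorts. By \eqref{eq:localbias}, there is thus one measure $\nu_0$ with $\norm{\nu_s-\nu_0}_*\le Cb_k(m)$ for all $s\in\cK$. Since $\sum_s\pi_s(d_s-\bar d)=0$, the bias in \eqref{eq:error} equals
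\[
\frac1Q\sum_{s\in\cK}\pi_s(d_s-\bar d)'\int g\,d(\nu_s-\nu_0).
\]
Hence $\Bias(w)\le Cb_k(m)$.

\emph{Step 3: counting usable cells.} It remains to show that
\begin{equation}\label{eq:usable}
\P[U<cm]\le C/m.
\end{equation}
We may assume that $n$ is large. Consider a fixed number $l$ of subsets of $\mathcal S\times[0,1]^q$, each with probability at least $u$, where $u\le1/n$. Dividing a half-sample into $l$ batches shows that it hits all of them with probability at least $c(nu)^l$. So the second-half requirement holds with probability at least $c$, and a given subcell is complete with probability at least $c\eta^{qk}$.

We use the Efron--Stein inequality \citep[Theorem 3.1]{BLM}. It states that a square-integrable function $S$ of independent observations satisfies $\V[S]\le\sum_i\E[(S-S_{-i})^2]$, for any square-integrable $S_{-i}$ that does not depend on observation $i$.

Let $S$ count the complete subcells of one cell, so that $\E S\ge c\eta^{q(k-1)}$. Deleting a unit lowers $S$ by at most one, and at most $kS$ units can lower it. Hence $\V[S]\le k\E S$ and
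\[
\P[S>0]\ge\frac{(\E S)^2}{\E[S^2]}\ge\frac{\E S}{\E S+k}\ge c\eta^{q(k-1)}.
\]
The two halves are independent, so $\E U\ge c\ell^{-q}\eta^{q(k-1)}\ge cm$. The same deletion argument gives $\V[U]\le k(J+1)\E U$. Chebyshev's inequality proves \eqref{eq:usable}. $\square$

\subsection*{Proof of Theorem \ref{thm:rate}}

By Lemma \ref{lem:basic}(ii), $\Risk(\hat\tau(w))$ is within constant factors of $\Bias(w)+\neff(w)^{-1/2}$ on $\cW_k$. Let $m=n^{2\gamma_k}$. Then $b_k(m)\le m^{-1/2}=n^{-\gamma_k}$, with equality if $q\ge2\beta$. Theorem \ref{thm:frontier}(ii) gives the upper bound.

For the lower bound with $q\ge2\beta$, use the variance when $\neff(w)<m$ and Theorem \ref{thm:frontier}(i) otherwise. When $q<2\beta$, use $\neff(w)\le n$. $\square$

\subsection*{Proof of Proposition \ref{prop:all}}

The upper bound follows from the preceding proof with $k=2$ and Minkowski's inequality.

For the lower bound, take $\alpha_i=\lambda_t=0$ and independent $\mathcal N(0,\sigma^2)$ errors. Suppose that $q\ge2\beta$, and let $m=n^{2\gamma_2}$. For each $t$, apply Lemma \ref{lem:separate} to the two groups $\{s\le t\}$ and $\{s>t\}$. This gives a set $\cE_t$ and a function $f^{(t)}\in\cH(\beta,C\sqrt m)$ that equals $2D_{it}-1$ at $X_i$ for $i\notin\cE_t$, and zero for $i\in\cE_t$.

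We compare $(\tau,g)=(0,0)$ with
\[
\tau=\tau_1=c_0m^{-1/2},\qquad g_t=-\tau_1(1+f^{(t)})/2.
\]
For small $c_0$, both satisfy Assumption \ref{a:outcome}. The two conditional means of $Y_{it}$ coincide unless $i\in\cE_t$, in which case they differ by $\tau_1/2$. With probability at least $1-\theta$, we have $\sum_t|\cE_t|\le Cm/\theta$. The conditional Kullback--Leibler divergence is then at most $Cc_0^2/\theta$, which is below $1/2$ for small $c_0$.

By Pinsker's inequality, the two conditional laws are within $1/2$ in total variation. Every estimator therefore errs by at least $\tau_1/2$ with probability at least $1/4$ under one of them, so $\Risk(\tilde\tau)\ge\tau_1/4$. If $q<2\beta$, apply the same test with $g=0$ and $\tau_1=c_0n^{-1/2}$. $\square$

\subsection*{Proof of Theorem \ref{thm:uncond}}

Let $m=n^{2\gamma_k}$. For the upper bound, use the weights in Theorem \ref{thm:frontier}(ii). If $U=0$, put all weight on one unit, so that $\hat\tau(w)=0$. The conditional mean squared error is at most $C(1/m+1/U)$ when $U\ge1$, and at most $L^2$ otherwise. By \eqref{eq:usable}, this is a $k$-pooling rule for large $n$, with mean squared error at most $C/m$.

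For the lower bound, take $\tau=\alpha_i=\lambda_t=0$ and independent $\mathcal N(0,\sigma^2)$ errors. If $q<2\beta$, Lemma \ref{lem:basic}(ii) suffices. Assume that $q\ge2\beta$.

\emph{Step 1: a prior on densities.} Partition $[0,1]^q$ into cells $I$ of side
\[
h=1\big/\big\lceil(n^k/(c_0m))^{1/(q(k-1))}\big\rceil,
\]
where $c_0\le1$ is chosen below. Then $h^\beta$ is of order $m^{-1/2}$. Let $\phi$ be a continuous function with values in $[0,1]$ that vanishes on cell boundaries and equals one outside a set of volume $1/(8An)$. For $\xi=(\xi_{Is})$ with entries in $[1,A]$, set
\[
\rho_s(x)=\{1+(\xi_{Is}-1)\phi(x)\}/M(\xi),\qquad x\in I,
\]
where $M(\xi)\in[G,AG]$ is the normalizing constant. These densities are continuous and satisfy Assumption \ref{a:design}.

Give $\xi$ a prior density proportional to $M(\xi)^n$. With probability at least $7/8$, $\phi(X_i)=1$ for all $i$. On that event, the posterior density of $\xi$ given $\cD$ is proportional to $\prod_{I,s}\xi_{Is}^{N_{Is}}$, where $N_{Is}$ counts the units of cohort $s$ in cell $I$. In particular, the coordinates of $\xi$ are independent under the posterior.

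\emph{Step 2: trends.} Choose a polynomial $\varphi$ with
\[
\int_1^A\varphi(z)z^l\,dz=(A-1)\1(l=0),\qquad l=0,\ldots,k-1.
\]
It exists because the Gram matrix of these monomials is invertible. The posterior mean of $\varphi(\xi_{Is})$ is then $\1(N_{Is}=0)$ whenever $N_{Is}<k$.

For each vertex $y$ of the grid, let $\chi_y$ be the multilinear tent function at $y$, so that $\sum_y\chi_y=1$ on $[0,1]^q$. Let $O_{ys}$ be the product of $\varphi(\xi_{Is})$ over the cells with vertex $y$. For each set $\cK$ of $k$ cohorts and each $s\in\cK$, define
\[
f_s^\cK=\sum_y\chi_y\,O_{ys}\prod_{s'\in\cK,\,s'<s}(1-O_{ys'}).
\]
These functions depend on $\xi$ but not on the sample. They are bounded by $C$ and are $C/h$-Lipschitz. Thus, for small $c$, each trend $g=ch^\beta f_s^\cK v_s$ satisfies Assumption \ref{a:outcome}.

Let $\bar f_s^\cK$ be the posterior mean of $f_s^\cK$. Call a unit \emph{crowded} if its cell and the cells touching it contain at least $k$ units in total. Suppose that unit $i$ is not crowded, and let $y$ be a vertex of its cell. Some cohort of $\cK$ is absent from the cells around $y$. The coefficient of $\chi_y$ in $\bar f_s^\cK$ is one if $s$ is the first such cohort, and zero otherwise. Therefore $\sum_{s\in\cK}\bar f_s^\cK(X_i)=1$, and $\bar f_s^\cK(X_i)=0$ when $s=t_i^*$. It follows that, if $\pi_s\ge\kappa$ on $\cK$,
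\begin{equation}\label{eq:posterior}
\sum_{s\in\cK}\int\bar f_s^\cK\,d(\bar\nu-\nu_s)\ge1-C_1\sum_{i\text{ crowded}}|w_i|,
\end{equation}
where $C_1$ does not depend on $c_0$.

\emph{Step 3: the risk.} Under every $\xi$, the expected number of crowded units is at most $Cn(nh^q)^{k-1}\le Cc_0m$. Choose $c_0$ so that this number is at most $m/(4C_1^2)$ with probability at least $7/8$. For any $k$-pooling rule, this event, the event in Step 1 and $\{w\in\cW_k\}$ hold together with probability at least $1/4$.

Fix a design in this intersection. If $\neff(w)<m$, the conditional variance is at least $c/m$ under every trend. Otherwise, the right side of \eqref{eq:posterior} is at least $1/2$ for a set $\cK$ of pooled cohorts. By Lemma \ref{lem:basic}(i), the posterior mean of the conditional bias is then at least $ch^\beta$ in absolute value under one of the trends indexed by $(\cK,s)$.

In both cases, Jensen's inequality shows that the posterior mean squared errors, summed over all pairs $(\cK,s)$, are at least $c/m$. The joint law of $(\xi,\cD)$ is the same for all pairs, and their number is bounded. Taking expectations, some pair and some value of $\xi$ give a distribution in $\mathcal P$ with mean squared error at least $c/m$. $\square$

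\section{Proofs of Auxiliary Results}

\subsection*{Proof of Lemma \ref{lem:matrix}}

For (i), we may assume that $\bA$ and $\bB$ have full column rank. With $\bA^+$ and $\bB^+$ their pseudoinverses,
\[
\diag(\bj)=\bA^+\{\bA\diag(\bj)\bB'\}(\bB^+)'.
\]
Let $l$ be the number of nonzero entries of $\bj$. The product of the $l$ largest singular values is submultiplicative, since it is the operator norm of the $l$-th exterior power. For $\diag(\bj)$ it equals $\Pi(\bj)$. For $\bA^+$ it is at most $C_0^{r-l}/\vol\bA$, and similarly for $\bB^+$. Thus $\Pi(\bj)\le C/(\vol\bA\,\vol\bB)$.

For (ii), $\vol\bA$ is the product of the distances from each column to the span of the preceding columns. Each span has codimension at least $d-r+1\ge3$. The power $-5/2$ of the distance to such a subspace has a uniformly bounded integral over a fixed ball. Integrating the columns from last to first gives $\int(\vol\bA)^{-5/2}\,d\bA\le C$, and Markov's inequality finishes the proof. $\square$

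\subsection*{Proof of Lemma \ref{lem:target}}

The claim is trivial for $\epsilon\ge1$, so let $\epsilon<1$.

\emph{Step 1: rounding.} A unit measure on at most $a$ points gives weight at least $1/a$ to one of them, which we call the pivot. Round the other weights down to multiples of $\epsilon$, and add the difference to the pivot. The result is a unit measure within $2a\epsilon$ of the original in total variation, and its pivot weight is still at least $1/a$. Its weights are determined by the choice of pivot and by an integer vector $\bj$.

\emph{Step 2: the case $N\le a$.} Fix the pivot and $\bj\in\mathbb Z^r$, where $r=N-1$. Write the rounded measure as
\[
\nu=\omega_0\delta_z+\epsilon\sum_{l=1}^rj_l\delta_{y_l},\qquad\omega_0=1-\epsilon\sum_lj_l\ge1/a.
\]
We bound the Lebesgue measure of the $(z,y_1,\ldots,y_r)$ for which $\norm{\nu-\mu}_*\le C\epsilon$.

Let $x_0$ be an atom of $\mu$. Choose a $(q-a+1)\times q$ matrix $\mathbf P$ with orthonormal rows such that $\mathbf P(x-x_0)=0$ at every atom $x$ of $\mu$. The matrix-valued quadratic $\mathbf P(x-x_0)(x-z)'$ vanishes at those atoms and at the pivot. Its integral under $\nu-\mu$ is therefore $\epsilon\bA\diag(\bj)\bB'$, where $\bA$ has columns $\mathbf P(y_l-x_0)$ and $\bB$ has columns $y_l-z$. This integral has norm at most $C\epsilon$. By Lemma \ref{lem:matrix}(i), one of $\vol\bA$ and $\vol\bB$ is at most $C\Pi(\bj)^{-1/2}$. The first moments give a further constraint:
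\begin{equation}\label{eq:first}
\Big\lVert\omega_0z+\epsilon\sum_lj_ly_l-\int x\,d\mu\Big\rVert\le C\epsilon.
\end{equation}

Suppose first that $\vol\bA$ is the small one. This restricts only the $y_l$. Since $q-a+1\ge r+2$, Lemma \ref{lem:matrix}(ii) confines them to a set of measure $C\Pi(\bj)^{-5/4}$. Given the $y_l$, \eqref{eq:first} confines $z$ to a ball of radius $C\epsilon$.

Suppose instead that $\vol\bB$ is the small one. Use $(z,\bB)$ as coordinates, which preserves Lebesgue measure. Then $\bB$ lies in a set of measure $C\Pi(\bj)^{-5/4}$. The first moment of $\nu$ is $z+\epsilon\bB\bj$, so given $\bB$, \eqref{eq:first} again confines $z$ to a ball of radius $C\epsilon$.

In both cases the measure is at most $C\epsilon^q\Pi(\bj)^{-5/4}$. Summing over $\bj$ and the pivot proves the lemma for $N\le a$.

\emph{Step 3: general $N$.} For each $R\in\{1,1/2,1/4,\ldots\}$, link two atoms of $\mu$ if their distance is at most $R$. Choose a connected component $F_R$ with $\mu(F_R)\ge1/a$. Let $\mathcal U_R$ be the $R$-neighborhood of $F_R$, and let $\mathcal V_R$ be the $R$-neighborhood of all the atoms. These sets do not depend on $Z$. The set $\mathcal U_R$ lies in a ball of radius $aR$, and $\mathcal V_R$ has volume at most $CR^q$.

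For almost every $Z$, there is a largest $R$ for which $\mathcal V_R$ contains at most $a$ points of $Z$. Let $N'\le a$ be the number of points in $\mathcal U_R$. If $R<1$, at least $a+1-N'$ further points lie in $\mathcal V_{2R}$.

Suppose that $Z$ carries $\nu$ with $\norm{\nu-\mu}_*\le\epsilon$. Multiply both measures by $\psi_{F_R,R}/\mu(F_R)$ and rescale space by $1/R$. The measure $\mu$ becomes a unit measure $\mu_R$ with at most $a$ atoms, which does not depend on $Z$. The measure $\nu$ becomes a measure on the $N'$ rescaled points. By \eqref{eq:cutoff}, their distance is at most $\epsilon'=C\epsilon R^{-\beta}$.

If $N'\ge1$, changing one weight by at most $\epsilon'$ gives a unit measure within $2\epsilon'$ of $\mu_R$. By Step 2, the $N'$ points, in the original scale, lie in a set of measure at most $CR^{qN'}(\epsilon')^q$. If $N'=0$, comparing masses gives $\epsilon'\ge1$, so the same bound is valid.

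There are boundedly many ways to choose the indices of the points involved. The configurations associated with a given $R$ therefore have measure at most
\[
C\max_{N'\le a}R^{qN'}(\epsilon R^{-\beta})^qR^{q(a+1-N')}=C\epsilon^qR^{q(a+1-\beta)}.
\]
For $R=1$ no further points are needed, since the last factor on the left is one. Because $a+1>\beta$, the sum over $R$ is at most $C\epsilon^q$. $\square$

\subsection*{Proof of Lemma \ref{lem:volume}}

Assume that $\epsilon<1$. At least two lists have at most $a$ points, since otherwise $N\ge(a+1)(k-1)+1$. Call them $Z_1$ and $Z_2$. Given balancing measures, round $\nu_1$ and $\nu_2$ as in Step 1 of the preceding proof. All pairwise distances remain at most $C\epsilon$. Let $z_1,z_2$ be the two pivots, and let $y_1,\ldots,y_r$ be the other points of these two lists. Then $r\le2a-2\le q-2$, and
\[
\nu_1-\nu_2=\omega_1\delta_{z_1}-\omega_2\delta_{z_2}+\epsilon\sum_{l=1}^rj_l\delta_{y_l},
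\]
where $\bj\in\mathbb Z^r$ determines $\omega_1,\omega_2\ge1/a$.

Fix the choice of pivots and $\bj$. The quadratic $(x-z_1)(x-z_2)'$ vanishes at both pivots. Integrating it under $\nu_1-\nu_2$ gives $\norm{\bA\diag(\bj)\bB'}\le C$, where $\bA$ has columns $y_l-z_1$ and $\bB$ has columns $y_l-z_2$. By Lemma \ref{lem:matrix}(i), one of the two volumes is at most $C\Pi(\bj)^{-1/2}$. By symmetry, it suffices to treat $\vol\bA$.

This condition does not involve $z_2$. By Lemma \ref{lem:matrix}(ii), it confines $(z_1,y_1,\ldots,y_r)$ to a set of measure $C\Pi(\bj)^{-5/4}$. Given these points, the first moment of $\nu_1-\nu_2$ confines $z_2$ to a ball of radius $C\epsilon$. So $(Z_1,Z_2)$ lies in a set of measure at most $C\epsilon^q\Pi(\bj)^{-5/4}$.

Given $Z_1$, its pivot and $\bj$, the measure $\nu_1$ is fixed and has at most $a$ atoms. Lemma \ref{lem:target} confines each of $Z_3,\ldots,Z_k$ to a set of measure $C\epsilon^q$. By Fubini's theorem, the total measure is at most
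\[
C\sum_{\bj\in\mathbb Z^r}\epsilon^q\,\Pi(\bj)^{-5/4}\,\epsilon^{q(k-2)}\le C\epsilon^{q(k-1)}.\qquad\square
\]

\subsection*{Proof of Lemma \ref{lem:separate}}

We ignore units outside the $k$ groups. Put $a=0$ if $\beta\le1$, and $a=\lfloor\beta\rfloor$ otherwise. Let $N_0=(a+1)(k-1)$, $\ell=n^{-1/q}$ and $b=b_k(m)$.

\emph{Step 1: clusters.} At each scale $R\in\{\ell,\ell/2,\ell/4,\ldots\}$, link two units if their covariates are within distance $R$. For each unit, take the largest $R$ at which its connected component has at most $N_0$ members. Such an $R$ exists because the covariate values are almost surely distinct. Call that component a cluster of scale $R$. Components are nested across scales, so the clusters partition the units.

A cluster of scale $R$ has diameter at most $N_0R$ and is at distance greater than $R$ from all other units. Hence the $R/2$-neighborhoods of the clusters, each taken at its own scale, are disjoint. If the cluster has $N$ members and $R<\ell$, its component at scale $2R$ has more than $N_0$ members. At least $N_0+1-N$ other units then lie within distance $2N_0R$ of the cluster.

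Let $\epsilon_R=b/R^\beta$. A cluster of scale $R$ is \emph{exceptional} if either of the following holds:
\begin{enumerate}
\item[(a)] $\epsilon_R>1$;
\item[(b)] it contains all $k$ groups, and its points $X_i/R$, listed by group, are $\epsilon_R$-balanceable.
\end{enumerate}
Let $\cE$ be the set of units in exceptional clusters.

\emph{Step 2: the size of $\cE$.} We sum over tuples of distinct units and use the upper bound on the density. The $N$-tuples of points in $[0,1]^q$ with diameter at most $N_0R$ have measure at most $CR^{q(N-1)}$. Including the nearby units from Step 1, the expected number of clusters of scale $R$ and size $N$ is at most
\begin{equation}\label{eq:count}
Cn^NR^{q(N-1)}(nR^q)^{N_0+1-N}=Cn(R/\ell)^{qN_0}.
\end{equation}
This also holds for $R=\ell$, because $n\ell^q=1$.

If $\beta\le1$, then $N_0=k-1$ and (b) cannot occur. Summing \eqref{eq:count} over $R<b^{1/\beta}$ gives $\E|\cE|\le Cn^kb^{q(k-1)/\beta}=Cm$.

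If $\beta>1$, cover $[0,1]^q$ by $CR^{-q}$ balls of radius $CR$, so that every tuple of diameter at most $N_0R$ lies in one of them. Apply Lemma \ref{lem:volume} in each rescaled ball. The tuples satisfying (b) then have measure at most $CR^{q(N-1)}\epsilon_R^{q(k-1)}$. Under (a), the same bound holds for all tuples of that diameter. The expected number of exceptional clusters of scale $R$ is therefore at most
\[
Cn(R/\ell)^{qN_0}\epsilon_R^{q(k-1)}=Cm(R/\ell)^{q(k-1)(a+1-\beta)}.
\]
Since $a+1>\beta$, summing over $R$ gives $\E|\cE|\le Cm$.

\emph{Step 3: functions on one cluster.} Let $\cC$ be a cluster of scale $R$ that is not exceptional, and let $s(i)$ denote the group of unit $i$. For $\omega\in\R^\cC$, put
\[
\mu_s=\sum_{i\in\cC:\,s(i)=s}\omega_i\delta_{X_i/R},\qquad\Delta(\omega)=\max_{s,s'}\norm{\mu_s-\mu_{s'}}_*.
\]
We claim that every $\mu_s$ has absolute total mass at most $3\Delta(\omega)/\epsilon_R$. If a group is missing from $\cC$, this follows from $\epsilon_R\le1$, since one of the measures is zero. Otherwise, suppose that $\mu_s$ has mass $M\ne0$. Divide all $k$ measures by $M$, and change one weight in each by at most $\Delta(\omega)/|M|$ to obtain unit measures. This shows that the configuration is $3\Delta(\omega)/|M|$-balanceable. Because (b) fails, $3\Delta(\omega)/|M|>\epsilon_R$, which proves the claim. Summing over $s$,
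\begin{equation}\label{eq:support}
\frac{\epsilon_R}{3k}\sum_{i\in\cC}\omega_i\le\Delta(\omega)\quad\text{for all }\omega\in\R^\cC.
\end{equation}

Now consider the set of vectors $(f_{s(i)}(X_i/R))_{i\in\cC}$ obtained from functions $f_s\in\cH(\beta,1)$ with $\sum_sf_s\equiv0$. It is convex, and it is compact by the Arzel\`a--Ascoli theorem. Its support function at $\omega$ is at least $\Delta(\omega)$, as one sees by taking $f_s=-f_{s'}$ and all other functions zero. By \eqref{eq:support} and the separating hyperplane theorem, the set contains the vector with all entries equal to $\epsilon_R/(3k)$. Hence there are functions $f_s^\cC\in\cH(\beta,3k/\epsilon_R)$ that sum to zero and satisfy $f^\cC_{s(i)}(X_i/R)=1$ for all $i\in\cC$.

\emph{Step 4: combining the clusters.} Identify each cluster with its set of covariate values, write $R_\cC$ for its scale, and define
\[
f_s(x)=\sum_{\cC\text{ not exceptional}}\psi_{\cC,R_\cC}(x)\,f_s^\cC(x/R_\cC).
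\]
By \eqref{eq:cutoff}, each term belongs to $\cH(\beta,C/b)$, because $R^{-\beta}/\epsilon_R=1/b$. The terms have disjoint supports by Step 1, so $f_s\in\cH(\beta,C/b)$. The functions $f_s$ sum to zero. Finally, each cutoff equals one on its own cluster and zero on every other cluster, which gives the required values. $\square$

\end{document}
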